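# On the Subexponential Size of Compact Neural Network Preimage Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic verifiers describe the preimage of a neural network by a union of axis-aligned boxes. We ask how many boxes are needed. For every classifier on $[0,1]^N$ that is stable under small Gaussian perturbations, we prove that $\exp(O(N^{1-a}))$ boxes approximate the preimage to any fixed accuracy. The exponent $a>0$ depends only on the noise level and the accuracy, and the boxes can be learned from polynomially many labelled examples. The proof shows that every low-degree polynomial is close to a maximum of functions that each read $O(N^{1-a})$ variables. In particular, all noise-stable Boolean functions have DNF approximators of subexponential size. Conversely, no single $a>0$ works for all noise levels, even for networks with one hidden layer. If the boxes must be disjoint, or individually pure, a network with two neurons already needs $\exp(\Omega(N))$ of them.

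## 1 Introduction

A counterexample shows that a deep neural network can fail. A preimage bound shows where it fails, and it is useful for explanation or recovery only if it is compact. Sound methods compute such bounds by linear relaxation (Kotha et al. 2023; Zhang et al. 2024). Probabilistic methods tolerate a small error and return boxes, taken from one decision tree (Marzari et al. 2024) or from many.

The latter approach is RF-ProVe, due to Marzari, Bicego, Cicalese and Farinelli (2025). It collects overlapping leaves of a random forest and keeps those that pass a purity test. In their experiments it usually returns far fewer regions than earlier methods. However, their coverage theorem assumes that the preimage is a union of wide boxes, uses more than $\xi^{-N}$ samples at resolution $\xi$, and gives no bound on compactness. This leaves a basic question: *do compact preimage bounds exist in high dimension, and does overlap help?*

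A grid uses exponentially many boxes. A box of volume $e^{-o(N)}$ leaves most coordinates almost free, while a network may depend on all of them through many nonlinear features. Nevertheless, we show that such large boxes suffice for every stable classifier. Our contributions are as follows.

- **A universal upper bound (Theorem 9).** Let $\mathrm{NS}_\sigma(f)$ be the probability that Gaussian noise of size $\sigma$ per coordinate changes the label. For every $f$, a union of $\exp(O(N^{1-a}))$ boxes has error at most $\mathrm{NS}_\sigma(f)+\epsilon$, where $a\ge\exp(-O(\log^2\frac1{\sigma\epsilon}))$. The width and depth of the network play no role.
- **Its Boolean counterpart (Corollary 10).** Noise-stable functions, including all polynomial threshold functions of constant degree, have DNF approximators of size $2^{n^{1-\Omega(1)}}$. This extends the subexponential approximation of Majority by O'Donnell and Wimmer (2007).
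- **Lower bounds (Theorem 11 and Proposition 12).** The exponent $a$ is at most $O(\sigma^2)$. No subexponential bound holds for disjoint boxes, or for boxes that are individually pure, as those of RF-ProVe are designed to be.

## 2 Preliminaries and Related Work

### Preimage bounds and stability

Let $f:[0,1]^N\to\{0,1\}$ be measurable, and let $\Gamma=f^{-1}(1)$. For a network with output margin $g$, we take $f=\mathbf 1[g>0]$. A *box* is a product of intervals. Its *purity* is the fraction of its volume that lies in $\Gamma$. We study the box version of the problem posed by Marzari et al. (2025).

**Definition 1 (Probabilistic preimage approximation).**

**Input:** $f$ and $c,\epsilon,\delta\in(0,1)$.

**Output:** boxes whose union $U$ has, with probability at least $1-\delta$, *coverage* $\mathrm{Vol}(U\cap\Gamma)/\mathrm{Vol}(\Gamma)\ge c$ and *error* $\mathrm{Vol}(U\setminus\Gamma)/\mathrm{Vol}(U)\le\epsilon$.

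If $\mathrm{Vol}(U\triangle\Gamma)\le\beta\,\mathrm{Vol}(\Gamma)$ with $\beta<1$, the coverage is at least $1-\beta$ and the error is at most $\beta/(1-\beta)$. We therefore work with the symmetric difference.

**Definition 2 (Noise sensitivity).** Extend $f$ to $\mathbb R^N$ by reflection, so that it is even and $2$-periodic in each coordinate. For $x$ uniform in $[0,1]^N$ and $Z\sim\mathcal N(0,I)$, put
$$\mathrm{NS}_\sigma(f)=\Pr[f(x)\ne f(x+\sigma Z)].$$

This quantity can be estimated by sampling. It is also controlled by the gradient of the network and by the area of its decision boundary.

**Lemma 1.** *If $f=\mathbf 1[g>0]$ with $g$ Lipschitz, then for every $\gamma>0$,*
$$\mathrm{NS}_\sigma(f)\le \mathrm{Vol}\{|g|\le\gamma\}+\sigma^2\gamma^{-2}\,\mathbb E|\nabla g|^2 .$$
*If $\Gamma$ has perimeter $S$ inside the open cube, then $\mathrm{NS}_\sigma(f)\le\sigma S$.*

*Proof.* By symmetry we may take $x$ uniform on the torus $\mathbb R^N/(2\mathbb Z)^N$. For fixed $h$, integration along segments gives $\mathbb E(g(x+h)-g(x))^2\le\mathbb E\langle\nabla g,h\rangle^2$. Average over $h=\sigma Z$ and apply Markov's inequality. Similarly, $\mathbb E|f(x+h)-f(x)|$ is at most the normalized boundary integral of $|\langle\nu,h\rangle|$, where $\nu$ is the unit normal. Finally, $\mathbb E|\langle \nu,\sigma Z\rangle|\le\sigma$. ∎

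### Approximation by DNFs

On $\{\pm1\}^n$, a union of subcubes is a DNF. Its *size* is the number of subcubes and its *width* is their largest codimension. The closest earlier result is that of O'Donnell and Wimmer (2007). They adapted a random DNF of Talagrand (1996) to approximate Majority in size $2^{O(\sqrt n/\epsilon)}$. De, Nadimpalli and Servedio (2024) used related constructions to approximate $\ell_p$ balls, $1\le p\le2$, by subexponentially many halfspaces. These arguments concern sums of functions of single coordinates.

The published bounds for broad classes are much larger. They are $O_\epsilon(2^n/\log n)$ for all functions (Blais and Tan 2015) and $2^{n-\Omega_\epsilon(\sqrt n)}$ for monotone functions (Blais et al. 2014). The junta theorem of Friedgut (1998) helps only when the total influence is $O(\log n)$. We know of no earlier $2^{o(n)}$ bound for the noise-stable functions of Benjamini, Kalai and Schramm (1999). Kumar (2026) studies the opposite direction, the approximation of trees by networks.

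We use three published facts.

- **Hypercontractivity** (O'Donnell 2014, Ch. 9). A polynomial $F$ of degree $r$ on $\{\pm1\}^n$ satisfies $\|F\|_4\le3^{r/2}\|F\|_2$ and $\|F\|_2\le e^r\|F\|_1$.
- **Fourier growth** (Mansour 1995; O'Donnell 2014, §4.4). A DNF $F$ of width at most $w$ satisfies $\sum_{|S|=d}|\hat F(S)|\le(Cw)^d$, with $C$ absolute.
- **Cube slicing** (Ball 1986). If $x$ is uniform in $[0,1]^N$, then $\langle v,x\rangle$ has density at most $\sqrt2/|v|$.

Throughout, $C_d$ is a constant that depends only on $d$ and may change from line to line. Running times count operations on reals, including singular value decompositions.

## 3 Envelopes: A Subexponential Construction

We approximate real-valued functions, and threshold only at the end. The approximator gives scores to overlapping subcubes and returns the best score among those containing the input. Algorithm 1 is an outline, and the lemmas below specify its steps.

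> **Algorithm 1.** *Input:* labelled examples, $\sigma$, $\epsilon$. *Output:* a list of boxes.
> 1. Encode each coordinate by its leading binary digits.
> 2. Fit a low-degree polynomial to the smoothed classifier, and split it into multilinear forms.
> 3. Decompose each form into a flat part and low-rank parts (Lemma 6).
> 4. Approximate the flat part by an envelope, using subsampling (Lemma 5).
> 5. Approximate the low-rank parts recursively (Theorem 7).
> 6. Add the envelopes, and return the boxes whose score exceeds a random threshold.

### Envelopes

**Definition 3.** A *$k$-envelope* on $\{\pm1\}^n$ is a function
$$G(x)=\max\{v_H:\ x\in H\},$$
where $H$ ranges over a family of subcubes of codimension at most $k$, the scores $v_H$ are real, and $\max\emptyset=-\infty$.

Maxima, positive multiples, constant shifts and restrictions of $k$-envelopes are $k$-envelopes. The sum of a $k$-envelope and a $k'$-envelope is a $(k+k')$-envelope. The sets $\{G>t\}$ and $\{G\ge t\}$ are DNFs of width at most $k$.

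We measure distance by $\Delta(F,G)=\mathbb E_x\min(1,|F(x)-G(x)|)$, with $-\infty$ at distance $0$ from itself. This distance satisfies the triangle inequality and is subadditive under sums. For $\lambda>0$, we have $\Delta(\lambda F,\lambda G)\le\max(1,\lambda)\Delta(F,G)$.

A *conical $k$-junta* is a nonnegative combination of indicators of subcubes of codimension at most $k$. The next lemma is the Gumbel-max trick (Yellott 1977), used in the role of Talagrand's random DNF.

**Lemma 2.** *For every conical $k$-junta $h$ and integer $m\ge1$, there is a random $mk$-envelope $G$ with $\mathbb E\Delta(\ln h,G)\le2/m$.*

*Proof.* Expand $h^m=\sum_Hw_H\mathbf 1_H$, with $w_H>0$ and codimensions at most $mk$. Draw independent standard exponential variables $X_H$, and put $v_H=\frac1m\ln(w_H/X_H)$. If $h(x)=0$, then $G(x)=-\infty$. Otherwise $\min_{H\ni x}X_H/w_H$ is exponential with rate $h(x)^m$. Thus $G(x)-\ln h(x)$ has the law of $-\frac1m\ln X$ for a standard exponential $X$, and $\mathbb E|\ln X|\le2$. ∎

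**Lemma 3.** *If $|\theta|\le1$ and $m\ge 1$, there is a random $m$-envelope $G$ with $\mathbb E\Delta(\langle\theta,x\rangle,G)\le(5+2n/m)/\sqrt n$.*

*Proof.* Since $\|\theta\|_1\le\sqrt n$, the function $h=1+\langle\theta,x\rangle/\sqrt n$ is a conical $1$-junta. Except with probability $4/n$, we have $|\langle\theta,x\rangle|\le\sqrt n/2$. In that case $|\sqrt n\ln h-\langle\theta,x\rangle|\le\langle\theta,x\rangle^2/\sqrt n$. Apply Lemma 2 and multiply the envelope by $\sqrt n$. ∎

### Subsampling flat forms

A tensor $T\in(\mathbb R^n)^{\otimes d}$ defines the form $T(x)=\langle T,x^1\otimes\dots\otimes x^d\rangle$, where the *modes* $x^j\in\{\pm1\}^n$ are independent and uniform. Its Euclidean norm satisfies $\|T\|^2=\mathbb E\,T(x)^2$.

For $P\subseteq[d]$, let $T^{(P)}$ be the matrix with rows indexed by the modes in $P$ and columns by the other modes. Write $\|T\|_P$ for its operator norm, and put $\rho_P(T)=T^{(P)}(T^{(P)})^{\top}$. Note that $\|T\|_P=\|T\|_{P^c}$.

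**Definition 4.** $T$ is *$\tau$-flat* if $\|T\|_P\le\tau$ for every nonempty proper subset $P\subset[d]$.

Flatness is the eigenregularity of De and Servedio (2014), and is related to the contraction criterion of Nualart and Peccati (2005). Those works use it for central limit theorems. We use it to exchange the roles of the modes.

Write $T(x)=\langle\theta^j,x^j\rangle$, where the vector $\theta^j$ depends only on the modes other than $j$. Define
$$\varphi_j^T(x)=\prod_{i=1}^n(1+\theta_i^jx_i^j)\quad\text{if }\|\theta^j\|_\infty\le1,\qquad \varphi_j^T(x)=0\quad\text{otherwise}.$$
This function is nonnegative, and its average over $x^j$ is at most $1$.

**Lemma 4 (Exchange).** *Let $d\ge2$ and $M\ge1$. Let $T$ be $\tau$-flat with $\|T\|\le M$, and put $\beta=M^3\sqrt\tau$. For all $j,l$:*

*(a) $\sum_i\mathbb E(\theta_i^j)^4\le C_d\tau^2M^2$;*

*(b) $\Delta\big(T-\tfrac12\|T\|^2,\ \ln\varphi_j^T\big)\le C_d\beta$;*

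*(c) $\mathbb E|\varphi_j^T-\varphi_l^T|\le C_d\beta$.*

*Proof.* For nonempty proper $P$, we have $\|\rho_P\|_F^2\le\|\rho_P\|_{\rm op}\operatorname{tr}\rho_P\le\tau^2M^2$. Since $\mathbb E(\theta_i^j)^2=(\rho_{\{j\}})_{ii}$, hypercontractivity gives (a).

Expand $|\theta^j|^2$ as a sum over pairs of multi-indices. Group the pairs by the set $P\subseteq[d]\setminus\{j\}$ of modes in which they differ. The group $P=\emptyset$ contributes $\|T\|^2$. In any other group the coefficients are entries of $\rho_P$, and each monomial occurs $2^{|P|}$ times. That group therefore has squared $L^2$ norm at most $2^{|P|}\|\rho_P\|_F^2$. The groups are orthogonal, so $\operatorname{Var}|\theta^j|^2\le3^d\tau^2M^2$. Consequently, the nonnegative polynomial
$$Y=\sum_{j=1}^d\Big[\big(|\theta^j|^2-\|T\|^2\big)^2+\sum_i(\theta_i^j)^4\Big]$$
has mean at most $C_d\tau^2M^2$. By hypercontractivity, also $\|Y\|_2\le C_d\tau^2M^2$.

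We may assume $\beta\le1/4$, since otherwise (b) and (c) are trivial. On the event $Y\le\tau$, every $j$ satisfies
$$\big||\theta^j|^2-\|T\|^2\big|\le\sqrt\tau,\qquad\|\theta^j\|_\infty\le\tfrac12,\qquad\sum_i|\theta_i^j|^3\le|\theta^j|\sqrt\tau\le2M\sqrt\tau .$$
For $|u|\le1/2$ we have $|\ln(1+u)-u+u^2/2|\le|u|^3$. Hence, on this event,
$$\big|\ln\varphi_j^T-T(x)+\tfrac12\|T\|^2\big|\le3\beta.\tag{1}$$
Since $\Pr[Y>\tau]\le C_d\tau M^2$, this proves (b).

For (c), we must also bound the mass that $\varphi_j^T$ puts on $Y>\tau$. Fix all modes except $j$. Then $Y$ has degree at most $4$ in $x^j$. When $\varphi^T_j$ is not identically zero, its Fourier coefficient at $S$ is $\prod_{i\in S}\theta_i^j$. Applying Cauchy–Schwarz to the coefficients with $|S|\le4$ gives
$$\mathbb E_{x^j}[\varphi_j^TY]\le(1+|\theta^j|^2)^2\,(\mathbb E_{x^j}Y^2)^{1/2}.$$
Average over the other modes. Cauchy–Schwarz and hypercontractivity give $\mathbb E[\varphi_j^TY]\le C_dM^4\|Y\|_2\le C_dM^6\tau^2$. Thus $\mathbb E[\varphi_j^T\mathbf 1_{Y>\tau}]\le C_d\beta^2$, and the same holds for $l$. On $Y\le\tau$, inequality (1) gives $|\varphi_j^T-\varphi_l^T|\le(e^{6\beta}-1)\varphi_j^T$. Adding these bounds proves (c). ∎

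Because $\varphi_j^T$ is a product over the variables of mode $j$, that mode can be subsampled without bias. The exchange lemma lets us do this to each mode in turn.

**Lemma 5 (Flat forms).** *Let $d\ge2$ and $1/n\le\tau\le1$. Let $T$ be $\tau$-flat with $\|T\|\le1$, and put $\lambda=\tau^{1/(48d)}$. There is a random $k$-envelope $G$ with $k\le4d\lambda n$ and $\mathbb E\Delta(T,G)\le C_d\lambda$.*

*Proof.* Put $p=\lambda^3$, $M=p^{-d}=\tau^{-1/16}$ and $T_0=\lambda T$. Draw independent sets $W_1,\dots,W_d\subseteq[n]$, each containing every index independently with probability $p$. Obtain $T_j$ from $T_{j-1}$ by multiplying slice $i$ of mode $j$ by $\mathbf 1[i\in W_j]/p$. For every outcome, each $T_j$ has norm at most $M$ and is $\tau M$-flat.

Fix $T_{j-1}$ and consider its vector $\theta^j$. If $\|\theta^j\|_\infty\le p$, independence gives the identity
$$\mathbb E_{W_j}\varphi_j^{T_j}=\mathbb E_{W_j}\prod_i\Big(1+\frac{\mathbf 1[i\in W_j]}p\,\theta_i^jx_i^j\Big)=\varphi_j^{T_{j-1}}.$$
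The complementary event does not depend on $x^j$, and both $\mathbb E_{W_j}\varphi_j^{T_j}$ and $\varphi_j^{T_{j-1}}$ have average at most $1$ over $x^j$. Lemma 4(a) therefore gives
$$\big\|\mathbb E_{W_j}\varphi_j^{T_j}-\varphi_j^{T_{j-1}}\big\|_1\le2\Pr[\|\theta^j\|_\infty>p]\le C_dp^{-4}\tau^2M^4\le C_d\tau^{1/4}.$$
For $j<d$, Lemma 4(c) gives
$$\big\|\varphi_j^{T_j}-\varphi_{j+1}^{T_j}\big\|_1\le C_dM^3\sqrt{\tau M}\le C_d\tau^{1/4}.$$
Alternating these two estimates shows that $\varphi:=\varphi_1^{T_0}$ is within $C_d\tau^{1/4}$ of $\mathbb E_W\varphi_d^{T_d}$ in $L^1$.

Each $\varphi_d^{T_d}$ is nonnegative and depends only on the selected variables. Discard the outcomes with $\sum_j|W_j|>2dpn$. By Chebyshev's inequality, they have probability at most $1/(pn)\le\lambda^2$. What remains is a conical $2dpn$-junta $h$ with $\|h-\varphi\|_1\le C_d\lambda^2$.

Apply Lemma 4(b) to $T_0$, with norm bound $1$. It gives $\Delta(T_0-\frac12\|T_0\|^2,\ln\varphi)\le C_d\sqrt\tau$. Since $\Pr[|T_0(x)|>1]\le\lambda^2$, it follows that $\varphi\ge e^{-3}$ except with probability $C_d\lambda^2$. Using $\min(1,|\ln h-\ln\varphi|)\le2|h-\varphi|/\varphi$, we obtain
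$$\Delta\big(T_0-\tfrac12\|T_0\|^2,\ \ln h\big)\le C_d\lambda^2.$$
Apply Lemma 2 with $m=\lceil\lambda^{-2}\rceil$, add $\frac12\|T_0\|^2$, and divide by $\lambda$. The resulting envelope has $k\le2dpnm\le4d\lambda n$ and expected error at most $C_d\lambda$. ∎

### Removing low-rank parts

We next make a general tensor flat by removing pieces of low rank and bounded norm. Removing singular values across one partition can create large ones across another. This difficulty also arises in simultaneous entropy smoothing (Drescher and Fawzi 2013). Here it is overcome by treating the partitions in order of size.

**Lemma 6.** *Let $d\ge 2$, $\|T\|\le1$ and $\tau>0$. Then $T=R+\sum_PV_P$, where $P$ ranges over the sets with $1\le|P|\le d/2$. The tensor $R$ is $2^{2^d}\tau$-flat. All the pieces have norm at most $1$, and the matrix $V_P^{(P)}$ has rank at most $\tau^{-2}$.*

*Proof.* List the sets $P$ in order of nondecreasing size. Start with $R=T$ and $\eta=\tau$. We maintain that $\|R\|\le1$ and that $\|R\|_Q\le\eta$ for every set $Q$ already processed. The value of $\eta$ doubles after each step.

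To process $P$, let $V=\sum_ts_tA_t\otimes B_t$ be the part of the singular value decomposition of $R^{(P)}$ with $s_t>\eta$. Put $V_P=V$ and $R'=R-V$. Then $V$ has rank at most $\tau^{-2}$, both $V$ and $R'$ have norm at most $1$, and $\|R'\|_P\le\eta$. Orthogonality of singular vectors, followed by a partial trace, gives
$$\rho_Q(R)=\rho_Q(V)+\rho_Q(R')\qquad\text{whenever }Q\subseteq P\text{ or }Q\subseteq P^c.\tag{2}$$
For such $Q$, therefore, $\|R'\|_Q\le\|R\|_Q$.

Let $Q$ be any other processed set. It meets both $P$ and $P^c$, and $|Q|\le|P|$. Hence $Q\setminus P$ and $P\setminus Q$ are nonempty and smaller than $P$, so both have been processed.

View $A_t$ as a matrix with row modes $P\cap Q$ and column modes $P\setminus Q$. View $B_t$ as a matrix with row modes $Q\setminus P$ and column modes $(P\cup Q)^c$. Then $V^{(Q)}=\sum_t(I\otimes B_t)(s_tA_t\otimes I)$ is the product of a block row and a block column. Thus
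$$\|V\|_Q^2\le\Big\|\sum_tB_tB_t^\top\Big\|_{\rm op}\,\Big\|\sum_ts_t^2A_t^\top A_t\Big\|_{\rm op}.$$
The first sum is at most $\eta^{-2}\sum_ts_t^2B_tB_t^\top=\eta^{-2}\rho_{Q\setminus P}(V)$ in the semidefinite order. The second sum equals $\rho_{P\setminus Q}(V)$. By (2) and the invariant, their norms are at most $1$ and $\eta^2$ respectively. So $\|V\|_Q\le\eta$ and $\|R'\|_Q\le2\eta$.

There are fewer than $2^d$ steps, and every nonempty proper set or its complement is processed. ∎

### Theoretical guarantees

Define $a_1=1/4$ and $a_d=a_{\lfloor d/2\rfloor}/(288d)$ for $d\ge 2$. This sequence is decreasing, and $a_d\ge\exp(-O(\log^2(d+1)))$.

**Theorem 7 (Multilinear forms).** *For every $T\in(\mathbb R^n)^{\otimes d}$ with $\|T\|\le1$, there is a random $k$-envelope $G$ with*
$$k\le C_dn^{1-a_d},\qquad\mathbb E\Delta(T,G)\le C_dn^{-a_d}.$$
*It can be constructed in time $\exp(C_dn^{1-a_d}\log (2n))$.*

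*Proof.* We use induction on $d$, and may assume that $n$ is large in terms of $d$. For $d=1$, apply Lemma 3 with $m=\lceil n^{3/4}\rceil$.

For $d\ge2$, put $a=a_{\lfloor d/2\rfloor}$ and apply Lemma 6 with $\tau=n^{-a/6}$. Lemma 5 handles $R$, with $\lambda\le C_dn^{-a_d}$. Since envelopes can be added, it remains to handle one piece
$$V(y,z)=\sum_{t=1}^rs_tA_t(y)B_t(z),\qquad r\le n^{a/3},\qquad\sum_ts_t^2\le1.$$
Here $y$ consists of at most $d/2$ modes and $z$ consists of the remaining modes, at most $d-1$ in number. The families $(A_t)$ and $(B_t)$ are orthonormal.

*Locating the values $A_t(y)$.* By induction, choose envelopes $G_t^+$ and $G_t^-$ for $A_t$ and $-A_t$. Each has width at most $C_dn^{1-a}$ and expected error at most $C_dn^{-a}$. Independently, choose a uniformly shifted grid of spacing $\eta=n^{-a/3}$. For each vector $\alpha$ of $r$ grid points in $[-n^d,n^d]$, define
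$$U_\alpha=\{y:\ G_t^+(y)\ge\alpha_t\ \text{ and }\ G_t^-(y)>-\alpha_t-\eta\ \text{ for all }t\}.$$
This is a DNF of width at most $2rC_dn^{1-a}\le C_dn^{1-2a/3}$.

Let $\alpha(y)$ be obtained by rounding each $A_t(y)$ down to the grid. It is in the stated range because $|A_t(y)|\le n^{d/4}$. Call $y$ *good* if, for every $t$, both $G_t^+(y)$ and $-G_t^-(y)$ lie in the half-open grid cell of $A_t(y)$. A good $y$ belongs to $U_\alpha$ exactly when $\alpha=\alpha(y)$.

The grid separates two numbers at distance $u$ with probability at most $\min(1,u)/\eta$. Hence
$$\Pr[y\text{ is not good}]\le2rC_dn^{-a}/\eta\le C_dn^{-a/3}.$$

*Approximating the remaining form.* For each $\alpha$, put $S_\alpha=\sum_ts_t\alpha_tB_t$. By induction and scaling, choose an envelope $G_\alpha(z)$ of width at most $C_dn^{1-a_{d-1}}$ with
$$\mathbb E\Delta(S_\alpha,G_\alpha)\le\max(1,\|S_\alpha\|)\,C_dn^{-a_{d-1}}.$$
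Define
$$G(y,z)=\max\{G_\alpha(z):\ y\in U_\alpha\}.$$
This is an envelope of width at most $C_d(n^{1-2a/3}+n^{1-a_{d-1}})$. For good $y$, it equals $G_{\alpha(y)}(z)$.

By orthonormality of the $B_t$, every $y$ satisfies
$$\|V(y,\cdot)-S_{\alpha(y)}\|\le\eta,\qquad\|S_{\alpha(y)}\|\le\Big(\sum_ts_t^2A_t(y)^2\Big)^{1/2}+\eta .$$
The last expression has mean at most $2$. Therefore
$$\mathbb E\Delta(V,G)\le C_dn^{-a/3}+\eta+3C_dn^{-a_{d-1}}.$$
Since $a_d\le\min(a/3,a_{d-1})$, both bounds follow.

For the running time, a $k$-envelope needs at most $(2dn+1)^k$ distinct subcubes. The averages over small sets $W_j$, the expansions of $h^m$, and the sums and maxima can all be enumerated in time $\exp(C_dk\log n)$. The recursion has depth at most $d$ and branching at most $\exp(C_dr\log n)$, where $r\le n^{1/12}$. ∎

**Theorem 8 (Polynomials).** *Let $q$ be a polynomial of degree at most $d$ on $\{\pm1\}^n$, with $\|q\|_2\le1$. For every $\epsilon>0$, one can construct a random $k$-envelope $G$ with*
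$$k=O_{d,\epsilon}(n^{1-a_d}),\qquad\mathbb E\Delta(q,G)\le\epsilon,$$
*in time $\exp(O_{d,\epsilon}(n^{1-a_d}\log (2n)))$.*

*Proof.* Colour the variables independently and uniformly with $J=\lceil4d^2/\epsilon^2\rceil$ colours. Delete every monomial in which a colour repeats. Each monomial is deleted with probability at most $d^2/(2J)$, so the expected $L^2$ change is at most $\epsilon/2$.

Group the remaining monomials by their sets of colours. This gives a constant and at most $(J+1)^d$ multilinear forms, each of norm at most $1$. Pad each mode to $n$ variables with dummy variables. Apply Theorem 7, fix the dummy variables at random, and add the envelopes.

The expected error is at most $\epsilon/2+(J+1)^dC_dn^{-a_d}$, which is at most $\epsilon$ for large $n$. For the remaining bounded values of $n$, represent $q$ exactly with $k=n$. ∎

**Theorem 9 (Subexponential preimage bounds).** *For all $\sigma,\epsilon\in(0,1/2]$, there are constants $C$ and*
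$$a\ge\exp\!\big(-O(\log^2\tfrac1{\sigma\epsilon})\big)$$
*with the following property. Let $f:[0,1]^N\to\{0,1\}$ be measurable and let $\delta\in(0,1/2]$. From $CN^C\log(1/\delta)$ uniformly random labelled examples, one can compute at most $\exp(CN^{1-a})$ boxes whose union $U$ satisfies*
$$\mathrm{Vol}(U\triangle\Gamma)\le\mathrm{NS}_\sigma(f)+\epsilon$$
*with probability at least $1-\delta$. Each box constrains at most $CN^{1-a}$ coordinates. The running time is at most $\exp(CN^{1-a})\log^2(1/\delta)$.*

*Proof.* We obtain error $\mathrm{NS}_\sigma(f)+7\epsilon$, and then rescale $\epsilon$.

*Smoothing and discretizing.* Put $f_\sigma(x)=\mathbb E f(x+\sigma Z)$. Then $\mathbb E|f-f_\sigma|=\mathrm{NS}_\sigma(f)$. Also $|\nabla f_\sigma|\le1/\sigma$, because $\nabla f_\sigma=\mathbb E[f(x+\sigma Z)Z]/\sigma$.

Let $D=\lceil\log_2\frac1{\sigma\epsilon}\rceil$, and let $\bar f$ be the average of $f_\sigma$ over dyadic cubes of side $2^{-D}$. The Poincaré inequality on a cube, whose constant does not depend on the dimension, gives $\|f_\sigma-\bar f\|_2\le2^{-D}/(\pi\sigma)\le\epsilon$. We regard $\bar f$ as a function of $n=DN$ uniform bits.

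Flipping digit $t$ of $x_i$ moves $x_i$ by $2^{-t}$ within a dyadic interval of length $2^{1-t}$. By Cauchy–Schwarz, the mean squared change in $f_\sigma$ is at most $2\cdot4^{-t}\,\mathbb E(\partial_if_\sigma)^2$. By Jensen's inequality, the same bound holds for $\bar f$. Summing over $i$ and $t$ gives
$$\sum_S|S|\,\widehat{\bar f}(S)^2\le\sigma^{-2}.$$
For $d=\lceil(\sigma\epsilon)^{-2}\rceil$, the part $q_0$ of $\bar f$ of degree at most $d$ therefore satisfies $\|\bar f-q_0\|_2\le\epsilon$.

*Estimating the polynomial.* We follow the low-degree method of Linial, Mansour and Nisan (1993). Let $x'$ be $x+\sigma Z$ reflected back into the cube. The pair $(x,x')$ is exchangeable, so the coefficient of $q_0$ at $S$ is $\mathbb E[f(x)\chi_S(x')]$, where $\chi_S$ is the corresponding parity of digits. Estimate all these coefficients from $\lceil (n+1)^d/\epsilon^2\rceil$ examples, and project the estimate onto the unit ball of $L^2$. This gives $q$ with $\mathbb E\|q-q_0\|_2\le\epsilon$.

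*Extracting boxes.* Apply Theorem 8 to $q$, so that $\mathbb E\Delta(f,G)\le\mu:=\mathrm{NS}_\sigma(f)+4\epsilon$. Choose $t$ uniformly in $[0,1]$ and put $U=\{G>t\}$. A point $x$ is misclassified with probability at most $\min(1,|G(x)-f(x)|)$. Hence $\mathbb E\,\mathrm{Vol}(U\triangle\Gamma)\le\mu$.

The set $U$ is a union of at most $(2n+1)^k$ subcubes of the digit space. Each subcube is a union of at most $2^{Dk}$ boxes that constrain at most $k$ coordinates. Taking $a=a_d/2$ absorbs the logarithmic factor in the exponent.

*Confidence.* We may assume $\mu+\epsilon<1$. By Markov's inequality, one run has error at most $\mu+\epsilon$ with probability at least $\epsilon$. Make $O(\epsilon^{-1}\log(1/\delta))$ independent runs. Estimate all their errors to within $\epsilon$ using fresh examples, and return the best. With probability at least $1-\delta$, its error is at most $\mu+3\epsilon$. ∎

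Lemma 1 now gives two concrete consequences. For fixed $L,\gamma,\epsilon$, every network with $\mathbb E|\nabla g|^2\le L^2$ has a cover of size $\exp(N^{1-\Omega(1)})$ with symmetric difference at most $\mathrm{Vol}\{|g|\le\gamma\}+\epsilon$. Every set of bounded perimeter has such a cover with symmetric difference at most $\epsilon$.

**Corollary 10 (DNF approximation).** *Let $f:\{\pm1\}^n\to\{0,1\}$ satisfy $\sum_{|S|>d}\hat f(S)^2\le\beta$. For every $\epsilon>0$, some DNF of width $O_{d,\epsilon}(n^{1-a_d})$ and size $2^{O_{d,\epsilon}(n^{1-a_d}\log (2n))}$ differs from $f$ on at most a $\sqrt\beta+\epsilon$ fraction of inputs.*

*Proof.* Apply Theorem 8 to the part of $f$ of degree at most $d$, and threshold at a uniform point of $[0,1]$. ∎

In a uniformly noise-stable family, every $\beta>0$ is achieved with $d$ independent of $n$. Examples include polynomial threshold functions of constant degree (Kane 2014), and arbitrary Boolean combinations of a constant number of them.

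## 4 Lower Bounds

**Can the exponent be independent of the noise level?** Linear forms need width only $O(\sqrt n)$ at constant accuracy, by Lemma 3. One might therefore hope for about $\exp(\sqrt N)$ boxes in general. We rule this out using many sparse, overlapping features, arranged so that no large box restricts many inputs of many features.

**Theorem 11.** *Fix $d\ge3$ and put $\sigma=1/(800\sqrt d)$. For all large $N$, there is a ReLU network with one hidden layer and polynomially many neurons whose classifier satisfies $\mathrm{NS}_\sigma(f)\le1/20$, and such that every union $U$ of at most*
$$\exp\!\big(N^{d/(d+2)}/\ln^4N\big)$$
*boxes has $\mathrm{Vol}(U\triangle\Gamma)>1/7$.*

*Proof.* Put $u_i=\sqrt{12}(x_i-\frac12)$, and set
$$b=\lceil N^{2/(d+2)}\ln^3N\rceil,\quad K=\lfloor N/(db)\rfloor,\quad m=\lceil K^2\ln^{d+1}N\rceil,\quad w=\lceil\ln N\rceil .$$
Take $db$ disjoint groups of $K$ coordinates, and arrange them in $d$ classes of $b$ groups. Independently for each $j\le m$, form a *block* $I_j$ by choosing one uniform coordinate from every group. Let $I_{j,l}$ be its part in class $l$. With independent random signs $\zeta_j$, define
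$$q_j=\prod_{l=1}^d\Big(b^{-1/2}\sum_{i\in I_{j,l}}u_i\Big),\qquad q=m^{-1/2}\sum_{j=1}^m\zeta_jq_j .$$

*The blocks are spread out.* Fix a set $H$ of at most $K$ coordinates. Then $|H\cap I_j|$ is a sum of independent indicators with total mean at most $1$. It is at least $w$ with probability at most $1/w!$. Since $((N+1)m/w!)^K\to0$, a union bound shows that with probability $1-o(1)$,
$$\#\{j:\ |H\cap I_j|\ge w\}<K\qquad\text{for all }H\text{ with }|H|\le K.\tag{3}$$

*The polynomial is asymptotically Gaussian.* We have $\mathbb E q_j^2=1$ and $\mathbb E q_j^4\le3^d$, and features on disjoint blocks are independent. The expected fraction of pairs $(j,j')$ whose blocks meet is at most $1/m+db/K$, which tends to $0$ because $d\ge3$. For independent uniform points $x,x'$, second moments therefore give, in probability,
$$\frac1m\sum_jq_j(x)^2\to1,\qquad\frac1m\sum_jq_j(x)q_j(x')\to0,\qquad\|q\|_2^2\to1 .$$
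Also $m^{-2}\sum_jq_j(x)^4\to0$ in probability. Lyapunov's central limit theorem, applied to the signs $\zeta_j$, shows that $(q(x),q(x'))$ converges to a pair of independent standard normals. Hence, for each $t$, the random variable $\mathrm{Vol}\{q\le t\}$ has mean tending to the normal distribution function at $t$, and variance tending to $0$.

We can thus fix one instance for each large $N$ so that (3) holds, $\|q\|_2\to1$, and $q(x)$ converges in distribution to $\mathcal N(0,1)$.

*Small unions do not correlate with $q$.* Let $U$ be a union of at most $2^{K/2}$ boxes. For large $N$, this number exceeds the one in the statement. Condition on the magnitudes $|u_i|$. Each box becomes a subcube in the signs of the $u_i$, or is empty. Delete the subcubes of codimension greater than $K$, and call the remaining DNF $F$. The deleted measure is at most $2^{-K/2}$, so $\mathbb E[q\mathbf 1_U]=\mathbb E[qF]+o(1)$.

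Let $F_j$ consist of the terms of $F$ with fewer than $w$ variables in $I_j$. At any point where $F=1$, apply (3) to one satisfied term. This shows that $\sum_j(F-F_j)\le K$ pointwise. The $md$ linear forms in the features are uniformly subgaussian, so $\mathbb E\max_j|q_j|\le C_d\ln^{d/2}N$.

After the signs outside $I_j$ are fixed, $F_j$ has width at most $w$. In the remaining signs, $q_j$ is homogeneous of degree $d$, with coefficients of absolute value at most $(3/b)^{d/2}$. The Fourier growth bound gives $|\mathbb E[q_jF_j]|\le C_dw^db^{-d/2}$. Altogether,
$$|\mathbb E[qF]|\le C_d\sqrt m\,w^db^{-d/2}+C_d\frac K{\sqrt m}\ln^{d/2}N=O_d(\ln^{-5/2}N)+O_d(\ln^{-1/2}N).$$

Put $\Gamma_0=\{q>0\}$. Then
$$\mathbb E\big[|q|\,\mathbf 1_{U\triangle\Gamma_0}\big]=\mathbb E\max(q,0)-\mathbb E[q\mathbf 1_U]=\frac1{\sqrt{2\pi}}-o(1).$$
By Cauchy–Schwarz, $\mathrm{Vol}(U\triangle\Gamma_0)\ge\frac1{2\pi}-o(1)$, and $\frac1{2\pi}>\frac17$.

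*Stability and realization.* Since $q$ is multilinear and homogeneous in $u$, we have $\mathbb E|\nabla_x q|^2=12d\|q\|_2^2$. Lemma 1 with $\gamma=1/20$ gives $\mathrm{NS}_\sigma(\mathbf 1_{\Gamma_0})\le0.04+0.0075+o(1)$.

By polarization, $q$ is a combination of polynomially many $d$-th powers of affine forms, with polynomially bounded coefficients. Replace each power by a piecewise linear interpolant with polynomially many pieces. This gives a one-hidden-layer ReLU network within $1/N$ of $q$ on the cube. Because $q$ is asymptotically Gaussian, the preimage of this network differs from $\Gamma_0$ by volume $o(1)$. Both conclusions follow. ∎

Thus, at $\epsilon=1/20$, any exponent in Theorem 9 must satisfy $a\le2/(d+2)=O(\sigma^2)$.

The same proof applies when the $u_i$ are uniform signs. It gives degree-$d$ polynomial threshold functions whose DNF approximators with error $1/7$ need size $2^{n^{d/(d+2)-o(1)}}$. Their total influence is only $n^{1/2+o(1)}$ (Kane 2014), so this exceeds the usual lower bound through total influence.

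**Must the boxes overlap, and must some be impure?** Consider the slab
$$\Gamma=\Big\{x:\ \Big|\sum_ix_i-N/2\Big|\le\sqrt N/10\Big\}.$$
Up to a null set, it is the preimage of a network with two ReLU neurons. By the central limit theorem, its volume exceeds $1/4$ for large $N$.

**Proposition 12.** *For every fixed $\epsilon>0$, some union of $\exp(O_\epsilon(\sqrt N\log N))$ boxes is within volume $\epsilon$ of the slab. For large $N$, coverage $1/2$ requires at least $(7/4)^N/16$ boxes in each of the following cases:*

*(i) every box has purity at least $1/2$;*

*(ii) the boxes are disjoint and their union has error at most $1/4$.*

*Proof.* Put $\ell=N^{-1/2}\sum_i(x_i-\frac12)$. Replacing each coordinate by the midpoint of its dyadic interval of length $2^{-D}$ changes $\ell$ by at most $2^{-D}$ in $L^2$. The result is linear in the digits. For any fixed accuracy, Lemma 3 then gives $O(\sqrt N)$-envelopes $G^\pm$ for $\pm\ell$. Take
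$$U=\{G^+\ge-\tfrac1{10}\}\cap\{G^-\ge-\tfrac1{10}\}.$$
Since $\ell$ has bounded density, sufficiently small constant accuracy gives $\mathrm{Vol}(U\triangle\Gamma)\le\epsilon$. Count boxes as in Theorem 9.

Now consider a box with vector of side lengths $v$. By cube slicing, its purity is at most $\sqrt{2N}/(5|v|)$. Purity at least $1/2$ therefore forces $|v|/\sqrt N\le2\sqrt2/5<4/7$. By the AM–GM inequality, such a box has volume at most $(4/7)^N$.

In case (i), these boxes cover volume at least $1/8$. In case (ii), the boxes of purity below $1/2$ account for at most half the volume of the union. The others therefore have total volume at least $1/16$. ∎

## 5 Discussion

Stable classifiers have preimage bounds of size $\exp(N^{1-a})$, whatever their architecture, and the saving in the exponent must vanish as the noise level tends to zero. Proposition 12 supports the use of forests, since overlapping boxes can be exponentially more compact than the leaves of one tree. It also identifies a cost in the design of RF-ProVe. Enforcing purity box by box loses this advantage on a two-neuron network, whereas controlling only the error of the union preserves it.

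Our results are asymptotic. The constants in Theorem 9 are large, and we do not claim that Algorithm 1 is practical. The optimal exponent also remains open. At $\epsilon=1/20$, we have shown that it lies between $\exp(-O(\log^2(1/\sigma)))$ and $O(\sigma^2)$. The quasipolynomial loss comes from approximating the factors $A_t$ separately in Theorem 7, and approximating them jointly is a natural way to try to close the gap.

## References

- Ball, K. 1986. Cube slicing in $\mathbb R^n$. *Proc. AMS* 97.
- Benjamini, I.; Kalai, G.; and Schramm, O. 1999. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.
- Blais, E.; Håstad, J.; Servedio, R.; and Tan, L.-Y. 2014. On DNF approximators for monotone Boolean functions. *ICALP*.
- Blais, E.; and Tan, L.-Y. 2015. Approximating Boolean functions with depth-2 circuits. *SIAM J. Comput.* 44.
- De, A.; Nadimpalli, S.; and Servedio, R. 2024. Gaussian approximation of convex sets by intersections of halfspaces. *FOCS*. arXiv:2311.08575.
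- De, A.; and Servedio, R. 2014. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.
- Drescher, L.; and Fawzi, O. 2013. On simultaneous min-entropy smoothing. *ISIT*.
- Friedgut, E. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.
- Kane, D. 2014. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* 23.
- Kotha, S.; et al. 2023. Provably bounding neural network preimages. *NeurIPS*. arXiv:2302.01404.
- Kumar, A. 2026. A gap between decision trees and neural networks. arXiv:2601.03919.
- Linial, N.; Mansour, Y.; and Nisan, N. 1993. Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40.
- Mansour, Y. 1995. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *JCSS* 50.
- Marzari, L.; Bicego, M.; Cicalese, F.; and Farinelli, A. 2025. On the probabilistic learnability of compact neural network preimage bounds. arXiv:2511.11656.
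- Marzari, L.; et al. 2024. Enumerating safe regions in deep neural networks with provable probabilistic guarantees. *AAAI*.
- Nualart, D.; and Peccati, G. 2005. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- O'Donnell, R.; and Wimmer, K. 2007. Approximation by DNF: examples and counterexamples. *ICALP*.
- Talagrand, M. 1996. How much are increasing sets positively correlated? *Combinatorica* 16.
- Yellott, J. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15.
- Zhang, X.; Wang, B.; Kwiatkowska, M.; and Zhang, H. 2024. PREMAP: A unifying preimage approximation framework for neural networks. arXiv:2408.09262.
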